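\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FB}{\operatorname{FB}}
\newcommand{\GFT}{\operatorname{GFT}}
\newcommand{\ro}{\rho_{\mathrm{RO}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pos}[1]{\left(#1\right)_{+}}

\title{The Power of Faster Search: Gains from Trade under Private Information in Over-the-Counter Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gains from trade (GFT) in a dynamic market that has no designer.
A continuum of traders, each holding zero or one unit of a resalable asset, meet in uniformly random pairs.
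Valuations are private, take finitely many values, and change over time.
In each meeting, a fair coin selects the trader who makes a take-it-or-leave-it offer.
The benchmark is a planner who sees every valuation but must also wait for meetings.
We prove two guarantees that hold at every meeting rate and need no regularity of the distributions.
First, if valuations follow a stochastically monotone Markov chain, every equilibrium obtains at least a $1/e$ fraction of the planner's GFT.
Second, if valuation shocks are memoryless, every stationary equilibrium obtains at least the \emph{full} GFT of a planner who takes over the market and whose meetings are $50$ times less frequent.
Thus, in steady state, private information costs no more than a constant factor in search speed.
For these stationary equilibria, we also show that the worst-case fraction of the planner's GFT is exactly that of the one-shot random-offerer mechanism.
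Both guarantees fail, for every constant, if resale is forbidden.
The proofs combine the bilateral profit inequality of Bei, Wu, and Zhou with a dynamic comparison identity and a new inequality that controls the price levels across which bargaining moves few units.
\end{abstract}

\section{Introduction}

Many assets, including bonds and interbank loans, are traded over the counter, without an auctioneer.
A trader in such a market faces two obstacles.
She must first find a counterparty, and she must then agree on a price with someone whose valuation she does not know.
Both obstacles leave assets in the wrong hands and reduce the \emph{gains from trade} (GFT).
We ask how much the second obstacle can add to the first.

For a single meeting, the answer is well understood.
Myerson and Satterthwaite~\cite{MS83} showed that private information generally makes some loss unavoidable.
Deng et al.~\cite{DMSW22} showed that a constant fraction of first-best GFT is nevertheless obtained by the \emph{random-offerer mechanism}, in which a fair coin decides who names a take-it-or-leave-it price.
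After improvements by Fei~\cite{Fei22} and Jo~\cite{Jo26}, Bei, Wu, and Zhou~\cite{BWZ26} raised the fraction to $1/e$.
Constant guarantees now extend to matching markets~\cite{BRTW26,BWZ26} and to multi-dimensional markets~\cite{BCWWX26}.
In these extensions, however, the market opens once and is run by a designer who knows the type distributions.

Random offers are also a standard model of bargaining in the theory of decentralized markets, going back to Rubinstein and Wolinsky~\cite{RW85} and Gale~\cite{Gale87}.
With private information on both sides, the main efficiency results of that theory are limit theorems: under smoothness assumptions, equilibria become competitive as search frictions vanish~\cite{SS07,SS08,SW10,Lau13}.
They do not give a distribution-free guarantee for a market with given frictions.

Such a guarantee does not follow by applying the one-shot bound in every meeting.
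Traders bargain over reservation values, which include their prospects in later meetings and need not measure social value.
Each trade also changes the population that other traders will meet.
We give an example, without resale, in which every meeting is fully efficient in terms of reservation values and the market still loses almost all of the attainable GFT.

We prove distribution-free guarantees in the canonical over-the-counter model of Duffie, G\^arleanu, and Pedersen~\cite{DGP05} and Hugonnier, Lester, and Weill~\cite{HLW22}, with valuations made private.
In this model the asset can be resold, and resale turns out to prevent the failure just described.

\subsection{Our Results}

We consider a continuum of traders with holdings in $\{0,1\}$ and finitely many valuation types.
Each trader meets a uniformly random partner at rate $\lambda$.
The first-best benchmark is the discounted GFT of a planner who observes all types and dictates the outcome of each meeting, starting from the same initial population.
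Our first result carries the one-shot constant over to the whole market.

\begin{theorem}[Approximation, informal]
If types follow a stochastically monotone Markov chain, then every equilibrium, stationary or not, obtains at least a $1/e$ fraction of first-best GFT.
\end{theorem}

A constant fraction says little about a fast market, where one hopes that almost nothing is lost.
Our main result is informative at all speeds.
It applies to \emph{memoryless} shocks, under which a new type is drawn independently of the old one, as in~\cite{DGP05,HLW22}.
Traders may also be replaced by entrants, whose types and holdings have an arbitrary joint distribution.

\begin{theorem}[Main theorem, informal]
With memoryless shocks, every stationary equilibrium at meeting rate $\lambda$ obtains at least the first-best GFT at meeting rate $\lambda/50$.
\end{theorem}

A planner would therefore gain nothing from learning every valuation and controlling every trade, if she had to give up a factor of $50$ in speed.
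The theorem also bounds the \emph{loss} of the market multiplicatively.

\begin{corollary}[Misallocation, informal]
Suppose that shocks are memoryless, and let $r$ be the discount rate and $\bar\eta>0$ the total rate of shocks and replacement.
In every stationary equilibrium, the flow of welfare lost relative to a frictionless market is at most $50(1+r/\bar\eta)$ times the smallest long-run loss that the planner can achieve at the same meeting rate.
\end{corollary}

In particular, as $\lambda\to\infty$, stationary equilibria approach frictionless efficiency at the best possible order, market by market.

We complement these guarantees in two ways.
For stationary equilibria with memoryless shocks, the worst-case fraction of first-best GFT \emph{equals} the worst-case fraction of the one-shot random-offerer mechanism on finitely supported distributions.
Without resale, neither a constant fraction nor a constant speedup can be guaranteed.
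The formal statements are Theorems~\ref{thm:approx}, \ref{thm:speed}, and~\ref{thm:exact}, Corollary~\ref{cor:loss}, and Proposition~\ref{prop:noresale}.
We do not claim that $50$ is the best speed factor.

\subsection{Technical overview}

\paragraph{From markets to cuts.}
Order the traders by reservation value and cut the line at a level $z$.
Let $b(z)$ be the mass of non-owners above the cut and $s(z)$ the mass of owners below it.
A planner moves units across the cut at rate $\lambda bs$, while the equilibrium moves them at some rate $\lambda\varphi\le\lambda bs$.
The one-shot guarantee says that $\int\varphi\dd z\ge\frac1e\int bs\dd z$.
With resale, every trade across a cut lowers $b$ and $s$ by the same amount, and other trades leave them unchanged.
Two trading policies can therefore be compared through one number per cut.

\paragraph{The $e$-approximation.}
We value the planner's trades at the \emph{equilibrium} reservation values.
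Her advantage is the surplus of these trades, less what her traders could have earned by bargaining with the equilibrium population.
Her population is better sorted, so the equilibrium population offers more demand and more supply at every price.
The inequality of~\cite{BWZ26} bounds surplus by proposer \emph{profits}, and profits can only grow with demand and supply.
This gives the factor $e$ with no further loss.

\paragraph{The speedup.}
A slower planner may be behind the equilibrium at some cuts and ahead at others.
The one-shot guarantee cannot settle this comparison, since a large flow across a cut is worth little if the slower planner would soon clear that cut anyway.
We show that the credit earned at a cut is governed by $\min\{\gamma w,\varphi\}$.
Here $w=\min\{b,s\}$, and $\gamma$ is the sum of the trading probabilities of an owner and a non-owner located at the cut.
The key step is the inequality
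\[
  \int\pos{bs-10\varphi}\dd z\le\frac{125}{4}\int\min\{\gamma w,\varphi\}\dd z .
\]
Its proof starts from the observation that a cut is slow only if many sellers price out most of their potential buyers.
Such an ask is optimal only when the remaining buyers lie far away, and those buyers can then earn a comparable profit when it is their turn to propose.

\paragraph{Tightness.}
As $\lambda\to0$, the market reduces to a one-shot trade between entrants.
A cut-by-cut estimate shows that no stationary market with memoryless shocks is worse than this limit.

\subsection{Other related work}

Shang and Chen~\cite{SC26} give one-shot instances on which random offers obtain less than $0.437$ of first-best GFT.
The optimal budget-balanced mechanism guarantees exactly $1/2$, in bilateral trade~\cite{LQRW26} and in static markets~\cite{BLWZ26,LQW26,BCWWX26}.
Durvasula and Roughgarden~\cite{DR26} use the result of~\cite{BWZ26} to study equilibria of one-shot trade with interdependent values.
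Cohen~\cite{Coh26} studies a stationary market in which an intermediary posts a price and holds inventory.

\paragraph{Search and bargaining.}
The earlier result closest to our speedup theorem is due to Shneyerov and Wong~\cite{SW10}.
In a model with smooth distributions, search costs, and exit after trade, they show that random offers converge to the competitive outcome at the optimal order as frictions vanish.
Our model has resale instead of exit after trade, and our constants are uniform over distributions and meeting rates.
Over-the-counter markets with private valuations are studied by Zhang~\cite{Zha18} and by Bethune, Sultanum, and Trachter~\cite{BST22}, with a focus on screening and intermediation.
Immorlica et al.~\cite{ILMW21} obtain approximation guarantees for a platform that chooses who meets whom.
We are not aware of an earlier distribution-free guarantee for undirected search with two-sided private information.

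\paragraph{Resource augmentation.}
Comparing a system with a better-informed but weaker benchmark is a classical idea in scheduling~\cite{KP00}, routing~\cite{RT02}, and auctions~\cite{BK96}.
Babaioff, Goldner, and Gonczarowski~\cite{BGG20} apply it to GFT by adding traders to a static market.

\paragraph{Technical connections.}
Theorem~\ref{thm:bwz}, from~\cite{BWZ26}, is the only result about bilateral trade that we import.
Charging the surplus missed by one proposer to the profit of the other goes back to~\cite{DMSW22}.
The cumulative masses that we call cuts, and the policy of always moving the asset to the higher type, are standard under complete information~\cite{HLW22}.
Our comparison identity is a population version of the performance difference lemma for Markov decision processes~\cite{KL02}.

\section{Preliminaries}

We write $x_+=\max\{x,0\}$.
Integrals without limits are over the real line, and differential equations hold at almost every time.

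\subsection{Model and notation}

Time is continuous, and payoffs are quasilinear and discounted at rate $r>0$.
There is a unit mass of traders.
The state of a trader is a pair $(k,h)$, with \emph{type} $k\in\{1,\dots,n\}$ and \emph{holding} $h\in\{0,1\}$.
She receives flow utility $hu_k$, where $u_1<\dots<u_n$.
Put $\Delta_k=u_{k+1}-u_k$.

Types evolve independently according to a Markov generator $Q$.
In addition, at rate $\delta\ge0$ a trader leaves with her holding, receives no further payoff, and is replaced by an entrant whose state has distribution $\nu$.
Define the $(n-1)\times(n-1)$ matrix
\[
  A_{kj}=\sum_{l>j}\bigl(Q_{k+1,l}-Q_{kl}\bigr).
\]
Shocks are \emph{monotone} if $A_{kj}\ge0$ for all $j\ne k$.
This is the usual condition that a higher type today leads to a stochastically higher type later~\cite{KK77}, and every birth--death chain satisfies it.
Shocks are \emph{memoryless} if, at some rate $\eta\ge0$, the type is redrawn from a fixed distribution.
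In that case $A=-\eta I$, so memoryless shocks are monotone.

At \emph{meeting rate} $\lambda$, each trader meets a uniformly random partner at rate $\lambda$.
A \emph{policy} specifies, measurably in $t$, the probability $x_t(k,l)$ that an owner of type $k$ passes her unit to a non-owner of type $l$ when they meet at time $t$.
Both traders then stay in the market.
The masses $m_t(k,h)$ evolve by
\begin{align}
  \dot m(k,h)&=\sum_l m(l,h)Q_{lk}+\delta\bigl(\nu(k,h)-m(k,h)\bigr)+(2h-1)\lambda T(k),\label{eq:motion}\\
  T(k)&=\sum_l\bigl[m(l,1)m(k,0)x(l,k)-m(k,1)m(l,0)x(k,l)\bigr].\notag
\end{align}
The welfare of a policy is $\int_0^\infty e^{-rt}\sum_ku_km_t(k,1)\dd t$.
Its GFT is its welfare minus that of \emph{autarky}, the policy $x\equiv0$.
The first-best $\FB(\lambda')$ is the largest GFT of any policy at meeting rate $\lambda'$.
Whenever we compare policies, they start from the same $m_0$.

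\subsection{A single meeting}\label{sec:meeting}

When an owner meets a non-owner, each sees the other's holding but not her type or history.
A fair coin selects the proposer, who names a price.
The responder accepts if she weakly gains.

Let $B$ and $S$ be finitely supported measures describing the reservation values of non-owners (buyers) and owners (sellers).
They are not normalized.
Define
\[
  b(z)=B[z,\infty),\qquad s(z)=S(-\infty,z],\qquad w(z)=\min\{b(z),s(z)\}.
\]
The proposer profits are
\[
  \pi_S(c)=\max_p\,(p-c)b(p),\qquad \pi_B(v)=\max_p\,(v-p)s(p).
\]
Both are nonnegative and convex, $\pi_S$ is nonincreasing, and $\pi_B$ is nondecreasing.

\emph{Optimal offers} consist of two measures.
The measure $\mu_S$ on pairs $(c,p)$ has first marginal $S$ and is concentrated on asks $p$ that attain $\pi_S(c)$.
The measure $\mu_B$ on pairs $(v,p)$ is defined in the same way for bids.
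The expected gains from a meeting for a buyer and a seller with reservation value $z$ are
\[
  g_B(z)=\tfrac12\pi_B(z)+\tfrac12\int\pos{z-p}\dd\mu_S,\qquad
  g_S(z)=\tfrac12\pi_S(z)+\tfrac12\int\pos{p-z}\dd\mu_B .
\]
Put $\gamma=g_B'+|g_S'|$, the derivative of $g_B-g_S$.
It lies in $[0,1]$ when $B$ and $S$ together have mass one.

Let $\varphi(z)$ be the mass of pairs with $c<z<v$ that trade, averaged over the coin and the offers.
An optimal offer that is accepted with positive probability does not lose money, so trade occurs only when $c\le v$.
Hence $0\le\varphi\le bs$ and
\begin{equation}\label{eq:account}
  \int bs\dd z=\iint\pos{v-c}\dd B\dd S,\qquad
  \int\varphi\dd z=\int g_B\dd B+\int g_S\dd S .
\end{equation}

\begin{theorem}[Bei, Wu, and Zhou~\cite{BWZ26}]\label{thm:bwz}
For all finitely supported $B$ and $S$,
\[
  \int bs\dd z\le\frac e2\left(\int\pi_S\dd S+\int\pi_B\dd B\right).
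\]
\end{theorem}

This is Theorem~3.5 of~\cite{BWZ26}, applied to the region of all efficient trades.
It is stated there for probability measures on $[0,\infty)$.
Both sides are invariant under a common translation and scale linearly with each measure, which gives the form above.

We also need an elementary relation between the slopes of the gains and the flow of trade.

\begin{lemma}\label{lem:slope}
For almost every $z$, we have $b\,g_B'\le\varphi$ and $s\,|g_S'|\le\varphi$.
Consequently $\gamma\,bs\le\varphi\,(b+s)$.
\end{lemma}

\begin{proof}
Take a point $z$ that is not an atom of $B$, of $S$, or of the asks, at which $\pi_B$ is differentiable and $b(z)>0$.
Then $2g_B'(z)=\pi_B'(z)+\mu_S\{p<z\}$.
An optimal ask $p<z$ is accepted by every buyer above $z$, so it comes from a seller with $c\le p<z$.
These asks contribute $\frac12b(z)\mu_S\{p<z\}$ to $\varphi(z)$.

If $p$ is an optimal bid for some $v>z$, then $s(p)$ is a subgradient of $\pi_B$ at $v$, so $s(p)\ge\pi_B'(z)$.
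Also $s(z)\ge\pi_B'(z)$, because the value $z$ has an optimal bid that is at most $z$.
The bid $p$ is therefore accepted by a mass $\min\{s(p),s(z)\}\ge\pi_B'(z)$ of sellers below $z$.
Bids thus contribute at least $\frac12b(z)\pi_B'(z)$ to $\varphi(z)$.
This proves the first inequality, and the second is symmetric.
\end{proof}

\subsection{Equilibrium}

Each trader is negligible and anonymous, so she solves a Markov decision problem against the aggregate path.
Let $V_t(k,h)$ be her continuation value.
Her reservation value is $R_t(k)=V_t(k,1)-V_t(k,0)$.
Let $B_t$ and $S_t$ put masses $m_t(k,0)$ and $m_t(k,1)$ at $R_t(k)$.

An \emph{equilibrium} at meeting rate $\lambda>0$ consists of a path $m_t$, bounded and absolutely continuous values $V_t$, and optimal offers for $(B_t,S_t)$ that are measurable in $t$.
The path must follow \eqref{eq:motion} under the resulting trades, and the values must satisfy
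\begin{equation}\label{eq:hjb}
\begin{aligned}
  (r+\delta)V(k,1)-\dot V(k,1)&=u_k+\sum_lQ_{kl}V(l,1)+\lambda g_S(R(k)),\\
  (r+\delta)V(k,0)-\dot V(k,0)&=\sum_lQ_{kl}V(l,0)+\lambda g_B(R(k)).
\end{aligned}
\end{equation}
Beliefs about the proposer play no role, since the responder's payoff does not depend on the proposer's type.
An equilibrium is \emph{stationary} if none of its components depends on $t$.
Appendix~\ref{app:exist} shows that stationary equilibria exist when shocks are memoryless.
From now on, $\GFT$ without an argument denotes the GFT of the equilibrium under discussion.

\section{An \texorpdfstring{$e$}{e}-Approximation for Over-the-Counter Markets}

\begin{theorem}[Approximation]\label{thm:approx}
Suppose that shocks are monotone.
For every initial population and every equilibrium at meeting rate $\lambda$,
\[
  \GFT\ge\frac1e\FB(\lambda).
\]
\end{theorem}

We first describe policies through cuts, then derive the comparison identity, and finally apply Theorem~\ref{thm:bwz}.
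Shocks are monotone throughout this section.

\subsection{Cuts and the first-best policy}

For a policy and a \emph{cut} $k\in\{1,\dots,n-1\}$, put
\[
  b_k=\sum_{l>k}m(l,0),\qquad s_k=\sum_{l\le k}m(l,1),\qquad \varphi_k=-\sum_{l\le k}T(l).
\]
Thus $\varphi_k$ is the net upward flow of units across the cut, per unit of meeting rate.
We always have $\varphi_k\le b_ks_k$.
Equality holds at every cut under the \emph{sorting policy}, which trades exactly when the non-owner has the higher type.

Compare a policy $x$ at rate $\lambda$ with a policy $x'$ at rate $\lambda'$, marking the quantities of the latter with primes.
By \eqref{eq:motion}, the mass of each type and the total mass of owners do not depend on the policy.
Hence we can define
\[
  D_k=s_k'-s_k=b_k'-b_k,\qquad D_0=D_n=0,
\]
and $m'(k,1)-m(k,1)=D_k-D_{k-1}$.
Summation by parts gives
\begin{align}
  \dot D&=A^{\top}D-\delta D+\lambda\varphi-\lambda'\varphi',\qquad D(0)=0,\label{eq:D}\\
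  \GFT(x)-\GFT(x')&=\int_0^\infty e^{-rt}\sum_k\Delta_kD_k\dd t .\label{eq:welfare}
\end{align}

We use a standard fact about cooperative systems.
If $\dot D\ge C_tD$ and $D(0)=0$, where the matrices $C_t$ are bounded and have nonnegative off-diagonal entries, then $D\ge0$ at all times.

\begin{lemma}[Sorting is first best]\label{lem:sorting}
At a given meeting rate, the sorting policy minimizes every $b_k$ and $s_k$ at every time.
In particular, it attains the first best.
\end{lemma}

\begin{proof}
Let $x$ be the sorting policy and $x'$ any policy at the same rate.
Then
\[
  \varphi_k-\varphi_k'\ge b_ks_k-b_k's_k'=-(b_k+s_k')D_k .
\]
So \eqref{eq:D} gives $D\ge0$, and \eqref{eq:welfare} gives optimality.
\end{proof}

\subsection{A comparison identity}

Fix an equilibrium and let $\ell_k=R(k+1)-R(k)$.
Let $\gamma_k\in[0,1]$ be the average of $\gamma$ between $R(k)$ and $R(k+1)$, with $\gamma_k=0$ if these coincide.
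Subtracting the two equations in \eqref{eq:hjb} and differencing in $k$ gives
\begin{equation}\label{eq:gap}
  (r+\delta+\lambda\gamma_k)\ell_k-\dot\ell_k=\Delta_k+(A\ell)_k .
\end{equation}

\begin{lemma}\label{lem:gap}
In every equilibrium, $\ell_k>0$ for all $k$ and at all times.
\end{lemma}

\begin{proof}
Fix $t$.
For $\tau\ge t$, let $P_\tau$ solve $\dot P_\tau=P_\tau\bigl(A-\lambda\operatorname{diag}(\gamma_k(\tau))\bigr)$ with $P_t=I$.
The matrix $A$ has nonnegative off-diagonal entries, and its $j$th column sum is $\sum_{l>j}(Q_{nl}-Q_{1l})\le0$.
Hence $P_\tau$ is nonnegative, has a positive diagonal, and has column sums at most one.
Since $\ell$ is bounded, \eqref{eq:gap} integrates to
\[
  \ell(t)=\int_t^\infty e^{-(r+\delta)(\tau-t)}P_\tau\Delta\dd\tau .
\]
Every coordinate of the right side is positive.
\end{proof}

The two notations now agree.
On the interval $(R(k),R(k+1))$, which has length $\ell_k$, the functions $b,s,\varphi$ of Section~\ref{sec:meeting} equal $b_k,s_k,\varphi_k$.
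Outside $[R(1),R(n)]$, the functions $bs$, $w$, and $\varphi$ vanish.

For any population $m'$, define
\[
  \Gamma_t(m')=\sum_k\bigl[m'(k,0)\,g_B(R(k))+m'(k,1)\,g_S(R(k))\bigr],
\]
where $R$, $g_B$, and $g_S$ are those of the equilibrium at time $t$.
This is what the traders in $m'$ would gain by bargaining with the equilibrium population.
If $m'$ is the path of a policy and $D$ compares it with the equilibrium, then \eqref{eq:account} and summation by parts give
\begin{equation}\label{eq:Gamma}
  \Gamma_t(m'_t)=\sum_k\ell_k(\varphi_k+\gamma_kD_k).
\end{equation}

\begin{proposition}[Comparison identity]\label{prop:identity}
For every policy $x'$ at any meeting rate $\lambda'$,
\[
  \GFT(x')-\GFT=\int_0^\infty e^{-rt}\Bigl[\lambda'\sum_k\ell_k\varphi_k'-\lambda\Gamma_t(m_t')\Bigr]\dd t .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:D} and \eqref{eq:gap}, the terms involving $A$ and $\delta$ cancel in
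\[
  \frac{\mathrm d}{\mathrm dt}\Bigl(e^{-rt}\sum_k\ell_kD_k\Bigr)
  =e^{-rt}\sum_k\bigl[-\Delta_kD_k+\lambda\ell_k(\varphi_k+\gamma_kD_k)-\lambda'\ell_k\varphi_k'\bigr].
\]
The left side integrates to zero, since $D(0)=0$ and both $\ell$ and $D$ are bounded.
Now apply \eqref{eq:welfare} and \eqref{eq:Gamma}.
\end{proof}

\subsection{From one meeting to the market}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $m^0$ and $m^*$ be the paths of autarky and of the sorting policy.
Let $D^0$ and $D^*$ compare them with the equilibrium.
Since $\varphi\ge0$, equation \eqref{eq:D} gives $D^0\ge0$.
Lemma~\ref{lem:sorting} gives $D^*\le0$.
Therefore, by \eqref{eq:Gamma},
\begin{equation}\label{eq:order}
  \Gamma_t(m_t^*)\le\Gamma_t(m_t^0).
\end{equation}

Fix $t$, and place the traders of $m_t^*$ at the equilibrium reservation values of their types.
This gives measures $B^*$ and $S^*$ with $b^*\le b$ and $s^*\le s$ everywhere.
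Proposer profits against these measures are thus at most $\pi_S\le2g_S$ and $\pi_B\le2g_B$.
Applying Theorem~\ref{thm:bwz} to $(B^*,S^*)$ yields
\[
  \sum_k\ell_kb_k^*s_k^*\le e\,\Gamma_t(m_t^*).
\]
By Proposition~\ref{prop:identity} and \eqref{eq:order},
\[
  \FB(\lambda)-\GFT\le(e-1)\lambda\int_0^\infty e^{-rt}\Gamma_t(m_t^*)\dd t
  \le(e-1)\lambda\int_0^\infty e^{-rt}\Gamma_t(m_t^0)\dd t .
\]
Proposition~\ref{prop:identity}, applied to autarky, shows that the last expression equals $(e-1)\GFT$.
\end{proof}

\begin{remark}[Where resale is used]
The proof needs $b^*\le b$ and $s^*\le s$.
Suppose that a high-value buyer settles for a seller whose value is almost as high.
With resale, that seller becomes a high-value buyer, so demand at lower prices is unchanged.
Without resale this demand disappears, whereas a planner could have preserved it.
\end{remark}

\section{A Constant Speedup Matches the First Best}\label{sec:speed}

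\begin{theorem}[Main theorem]\label{thm:speed}
Suppose that shocks are memoryless.
Every stationary equilibrium at meeting rate $\lambda$ satisfies
\[
  \GFT\ge\FB(\lambda/50),
\]
where both sides are computed from the population of that equilibrium.
\end{theorem}

We state the key inequality for a single meeting in Section~\ref{sec:local} and deduce the theorem from it in Section~\ref{sec:deduce}.
The inequality is proved in Section~\ref{sec:localproof}.

\subsection{A local bound on slow cuts}\label{sec:local}

Theorem~\ref{thm:bwz} allows the surplus missed at one level to be offset by trade at any other level.
The next bound counts only levels at which less than a tenth of the possible trade occurs, and it pays for them with a smaller quantity.

\begin{theorem}[Slow cuts]\label{thm:local}
For all finitely supported $B$ and $S$ and all optimal offers,
\[
  \int\pos{bs-10\varphi}\dd z\le\frac{125}4\int\min\{\gamma w,\varphi\}\dd z .
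\]
\end{theorem}

\subsection{From the local bound to the speedup guarantee}\label{sec:deduce}

Fix a stationary equilibrium with memoryless shocks.
Put $\bar\eta=\eta+\delta$ and $\kappa=(r+\bar\eta)/\lambda$.
Equation \eqref{eq:gap} becomes $\Delta_k=\lambda(\kappa+\gamma_k)\ell_k$.

Compare the equilibrium with the sorting policy at rate $\lambda/K$, where $1\le K\le\infty$ and $K=\infty$ stands for autarky.
The system \eqref{eq:D} separates into scalar equations
\begin{equation}\label{eq:scalar}
  \dot D_k=-\bar\eta D_k+\lambda\Bigl[\varphi_k-\frac1K(b_k+D_k)(s_k+D_k)\Bigr],\qquad D_k(0)=0 .
\end{equation}
For a function $f$ of time, write $\langle f\rangle=r\int_0^\infty e^{-rt}f\dd t$.
By \eqref{eq:welfare},
\begin{equation}\label{eq:cuts}
  \GFT-\FB(\lambda/K)=\frac\lambda r\sum_k\ell_k(\kappa+\gamma_k)\langle D_k\rangle .
\end{equation}

Fix a cut and drop its index.
Let $w=\min\{b,s\}$ and $M=\max\{b,s\}$.
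Averaging Lemma~\ref{lem:slope} over the cut's interval gives
\begin{equation}\label{eq:slope}
  \gamma\,bs\le\varphi\,(b+s).
\end{equation}
Since $\langle\dot D\rangle=r\langle D\rangle$, averaging \eqref{eq:scalar} over time gives
\begin{equation}\label{eq:average}
  \kappa\langle D\rangle=\varphi-\frac{bs}K-\frac1K\bigl\langle D\,(b+s+D)\bigr\rangle .
\end{equation}
Equation \eqref{eq:scalar} is scalar and autonomous, so $D$ keeps the sign of $\varphi-bs/K$.
Also $D\ge-w$, because masses are nonnegative.
Thus $b+s+D\ge M$, and \eqref{eq:average} implies
\begin{equation}\label{eq:slow}
  \langle D\rangle\ge\frac{\varphi-bs/K}{\kappa+M/K}\qquad\text{whenever }\varphi\le bs/K .
\end{equation}

\begin{lemma}[One cut]\label{lem:cut}
For $K=50$, every cut satisfies
\[
  (\kappa+\gamma)\langle D\rangle\ge\frac58\min\{\gamma w,\varphi\}-\frac1{50}\pos{bs-10\varphi}.
\]
\end{lemma}

\begin{proof}
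If $bs=0$, then $\varphi=0$ and $D\equiv0$, so both sides vanish.
Otherwise put $U=bs/50$.
Write $\varphi=xU$ and $\min\{\gamma w,\varphi\}=y\varphi$, with $x\ge0$ and $y\in[0,1]$.
The right side of the lemma is $U\cdot H(x,y)$, where
\[
  H(x,y)=\tfrac58xy-\pos{1-x/5}\le ax-1,\qquad a=\tfrac58+\tfrac15=0.825 .
\]

Suppose that $x\le1$.
By \eqref{eq:slope}, $50\gamma\le2xM$.
Hence $(\kappa+\gamma)/(\kappa+M/50)\le\max\{1,2x\}$, and \eqref{eq:slow} gives
\[
  (\kappa+\gamma)\langle D\rangle\ge U\min\{x-1,\;2x(x-1)\}.
\]
Both terms are at least $ax-1$: the first because $a\le1$, and the second because $(2+a)^2<8$.

Suppose that $x>1$.
Let $d>0$ solve $(b+d)(s+d)=x\,bs$.
The right side of \eqref{eq:scalar} is nonpositive at $D=d$, so $0\le D\le d$.
Therefore $b+s+D\le b+s+d=(x-1)bs/d$.
With $Z=(x-1)U$, equation \eqref{eq:average} gives $\langle D\rangle\ge Z/(\kappa+Z/d)$, and hence
\[
  (\kappa+\gamma)\langle D\rangle\ge\min\{Z,\gamma d\}.
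\]
The first term is at least $U(ax-1)$.
For the second, $(1+d/w)^2\ge x$, so
\[
  \gamma d\ge\gamma w(\sqrt x-1)\ge Uxy(\sqrt x-1).
\]
It remains to check that $xy(\sqrt x-1)\ge H(x,y)$.
Both sides are affine in $y$, and the inequality is clear at $y=0$.
At $y=1$ it follows from the AM--GM inequality:
\[
  \tfrac12x^{3/2}+\tfrac12x^{3/2}+1\ge3\cdot4^{-1/3}x\ge(1+a)x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
The number $\gamma_k$ is the average of $\gamma$ over an interval on which $w$ and $\varphi$ are constant.
By concavity of the minimum,
\[
  \sum_k\ell_k\min\{\gamma_kw_k,\varphi_k\}\ge\int\min\{\gamma w,\varphi\}\dd z .
\]
Combining this with \eqref{eq:cuts} and Lemma~\ref{lem:cut} gives
\[
  \GFT-\FB(\lambda/50)\ge\frac{\lambda}{50r}\left[\frac{125}4\int\min\{\gamma w,\varphi\}\dd z-\int\pos{bs-10\varphi}\dd z\right].
\]
The bracket is nonnegative by Theorem~\ref{thm:local}.
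\end{proof}

\subsection{Proof of the local bound}\label{sec:localproof}

We may assume that $B$ and $S$ are both nonzero.
Since $b-s$ is nonincreasing, there is a market-clearing level $z^*$ with $b\le s$ on $(z^*,\infty)$ and $s\le b$ on $(-\infty,z^*)$.
Let $B^+$ be the restriction of $B$ to $(z^*,\infty)$, and let $S^-$ be the restriction of $S$ to $(-\infty,z^*)$.
Let $w^*$ be the larger of their total masses.
Taking one-sided limits at $z^*$ shows that
\begin{equation}\label{eq:wstar}
  w^*\le\min\{b(z^*),s(z^*)\}.
\end{equation}
Define
\[
  P^+=\int\pi_B\dd B^+,\qquad P^-=\int\pi_S\dd S^-,\qquad
  J=\int_{z^*}^\infty b\,\pi_B'\dd z+\int_{-\infty}^{z^*}s\,|\pi_S'|\dd z .
\]
We will bound the slow surplus above $z^*$ by $P^+$, the slow surplus below $z^*$ by $P^-$, and these two profits by $J$.

Call an ask $(c,p)$ \emph{steep} if $b(p)\le b(c)/5$.
Let $S^\dagger$ be the first marginal of the restriction of $\mu_S$ to steep asks with $c\ge z^*$.

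\begin{lemma}[Steep asks]\label{lem:steep}
With $\theta=(4-\ln5)/5$, we have $\theta\int\pi_S\dd S^\dagger\le P^+$.
\end{lemma}

\begin{proof}
Let $O$ be the set of steep asks of positive $\mu_S$-mass that have $c\ge z^*$ and positive profit.
An optimal ask with positive profit is an atom of $B$.
So $O$ is finite, accounts for all of $\int\pi_S\dd S^\dagger$, and contains only prices above $z^*$.

For a rank $y$ between $0$ and the mass of $B^+$, let $v(y)=\max\{z:b(z)\ge y\}$.
Then $P^+=\int\pi_B(v(y))\dd y$, integrated over these ranks.
Let $O_y=\{(c,p)\in O:b(p)\ge y\}$.
Every ask in $O_y$ has $c<p\le v(y)$.

Suppose that $O_y$ is nonempty, and let $\bar c$ be the largest $c$ occurring in it.
Then $v(y)>\bar c$, and steepness gives $b(\bar c)\ge5y$.
The seller behind any $(c,p)\in O_y$ could have asked $\bar c$ instead.
Optimality therefore gives $(\bar c-c)\,5y\le(p-c)b(p)$, and so
\[
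  v(y)-\bar c\ge(p-c)-(\bar c-c)\ge(p-c)\Bigl(1-\frac{b(p)}{5y}\Bigr).
\]
A bid of $\bar c$ is accepted by all the sellers behind $O_y$.
Hence
\[
  \pi_B(v(y))\ge\int_{O_y}(p-c)\pos{1-\frac{b(p)}{5y}}\dd\mu_S .
\]
Now integrate over $y$.
Each ask in $O$ contributes
\[
  (p-c)\int_{b(p)/5}^{b(p)}\Bigl(1-\frac{b(p)}{5y}\Bigr)\dd y=\theta(p-c)b(p)=\theta\,\pi_S(c).\qedhere
\]
\end{proof}

\begin{lemma}[Profits on the short side]\label{lem:short}
We have $P^++P^-\le3J$.
\end{lemma}

\begin{proof}
Write each profit as its value at $z^*$ plus the integral of its derivative.
This gives
\[
  P^++P^-\le J+w^*\pi_B(z^*)+w^*\pi_S(z^*).
\]
By symmetry, it suffices to show that $w^*\pi_B(z^*)\le J$.
Assume that $\pi_B(z^*)>0$, let $p<z^*$ be an optimal bid for the value $z^*$, and put $q=s(p)$.
Since $s\ge q$ on $[p,z^*]$, and since $\pi_S(p)\ge(z^*-p)w^*$ by \eqref{eq:wstar},
\[
  \int_{-\infty}^{z^*}s\,|\pi_S'|\dd z\ge q\bigl(\pi_S(p)-\pi_S(z^*)\bigr)\ge w^*\pi_B(z^*)-q\,\pi_S(z^*).
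\]
The number $q$ is a subgradient of $\pi_B$ at $z^*$, so $\pi_B'\ge q$ to the right of $z^*$.
Hence
\[
  \int_{z^*}^\infty b\,\pi_B'\dd z\ge q\int_{z^*}^\infty b\dd z\ge q\,\pi_S(z^*).
\]
Adding the last two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix a level $z>z^*$ that is not an atom of $B$ or $S$.
Consider an ask $(c,p)$ with $c<z$ that is not steep.
It has $b(p)>b(c)/5\ge b(z)/5$, so at least a fifth of the buyers above $z$ accept it.
After the coin flip, it contributes at least $b(z)/10$ to $\varphi(z)$ per unit of mass.
The sellers behind steep asks either lie below $z^*$ or are counted in $S^\dagger$.
Therefore
\[
  \pos{b(z)s(z)-10\varphi(z)}\le b(z)\bigl(w^*+S^\dagger(-\infty,z]\bigr).
\]
We integrate the two terms over $z>z^*$.
A buyer can bid $z^*$, so \eqref{eq:wstar} gives
\[
  w^*\int_{z^*}^\infty b\dd z=\int w^*(v-z^*)\dd B^+\le P^+ .
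\]
The second term integrates to the efficient surplus of the pair $(B^+,S^\dagger)$.
Proposer profits within this pair are at most $\pi_S$ and $\pi_B$.
By Theorem~\ref{thm:bwz} and Lemma~\ref{lem:steep}, this surplus is at most $\frac e2(1+1/\theta)P^+$.

The levels below $z^*$ are symmetric.
Since $1+\frac e2(1+1/\theta)<5.202$, Lemma~\ref{lem:short} gives
\[
  \int\pos{bs-10\varphi}\dd z\le5.202\,(P^++P^-)\le\frac{125}8J .
\]
Finally, above $z^*$ we have $w=b$, so Lemma~\ref{lem:slope} gives $\frac12b\,\pi_B'\le b\,g_B'\le\min\{\gamma w,\varphi\}$.
The same bound holds for $\frac12s\,|\pi_S'|$ below $z^*$.
Hence $J\le2\int\min\{\gamma w,\varphi\}\dd z$, which completes the proof.
\end{proof}

\subsection{Steady-state misallocation}

A frictionless market gives the available units to the highest types, which makes every $w_k=\min\{b_k,s_k\}$ zero.
The flow of welfare that a population loses relative to this allocation is
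\[
  \Lambda=\sum_k\Delta_kw_k .
\]
Let $\Lambda^*(\lambda')$ be the long-run value of this loss under the sorting policy at rate $\lambda'$.
The proof below shows that the limit exists, and by Lemma~\ref{lem:sorting} no policy at that rate does better.
The imbalances $E_k=|b_k-s_k|$ do not depend on the policy.

\begin{corollary}[Misallocation]\label{cor:loss}
Suppose that shocks are memoryless and $\bar\eta=\eta+\delta>0$.
Put $L=50(1+r/\bar\eta)$ and $\varepsilon=25(r+\bar\eta)/\lambda$.
Every stationary equilibrium at meeting rate $\lambda$ satisfies
\[
  \Lambda\le\Lambda^*(\lambda/L)\le L\,\Lambda^*(\lambda)
  \qquad\text{and}\qquad
  \Lambda\le\sum_k\Delta_k\min\Bigl\{\sqrt\varepsilon,\frac\varepsilon{E_k}\Bigr\}\le(u_n-u_1)\sqrt\varepsilon .
\]
\end{corollary}

\begin{proof}
Fix a cut and let $w^0=w+\lambda\varphi/\bar\eta$.
By \eqref{eq:D}, under the sorting policy at rate $\lambda'$ the quantity $y=w+D$ satisfies
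\[
  \dot y=\bar\eta(w^0-y)-\lambda'y(y+E),\qquad y(0)=w\le w^0 .
\]
So $y$ converges to the unique nonnegative zero $\hat y(\lambda')$ of the right side.
Taking $\lambda'=0$ shows that $w^0\le1/2$.

For $\lambda'=\lambda/50$, averaging over time and applying Jensen's inequality give
\[
  \frac\lambda{50}\langle y\rangle\bigl(\langle y\rangle+E\bigr)\le(r+\bar\eta)\bigl(w^0-\langle y\rangle\bigr).
\]
After multiplication by $\bar\eta/(r+\bar\eta)$, this says that $\langle y\rangle\le\hat y(\lambda/L)$.
Theorem~\ref{thm:speed} and \eqref{eq:welfare} give $\Lambda\le\sum_k\Delta_k\langle y_k\rangle$, so $\Lambda\le\Lambda^*(\lambda/L)$.

At rate $\lambda/L$, the drift is nonpositive at $y=L\hat y(\lambda)$.
Hence $\hat y(\lambda/L)\le L\hat y(\lambda)$.
Finally, $\hat y=\hat y(\lambda/L)$ satisfies $\hat y(\hat y+E)\le L\bar\eta w^0/\lambda\le\varepsilon$, which gives the explicit bound.
\end{proof}

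\section{Tightness and the Role of Resale}

Let $\ro$ be the worst-case fraction of the one-shot random-offerer mechanism.
That is, $\ro$ is the infimum of $\int\varphi\dd z/\int bs\dd z$ over finitely supported $B,S$ with positive surplus and over all optimal offers.
Theorem~\ref{thm:bwz} gives $\ro\ge1/e$.
Also $\ro\le1/2$.
To see this, place the sellers at zero and the buyers at $1,\dots,N$ with $b(j)=1/j$, let the sellers ask $N$, and let $N\to\infty$.

\begin{theorem}[Exact stationary ratio]\label{thm:exact}
Over all markets with memoryless shocks and all their stationary equilibria with $\FB(\lambda)>0$, the infimum of $\GFT/\FB(\lambda)$ equals $\ro$.
Moreover, the factor $50$ in Theorem~\ref{thm:speed} cannot be replaced by a number smaller than $1/\ro$.
\end{theorem}

\subsection{The one-shot problem is the worst case}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the lower bound, use the notation of Section~\ref{sec:deduce}.
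With $K=\infty$, equations \eqref{eq:cuts} and \eqref{eq:average} give
\[
  \GFT=\frac\lambda r\sum_k\ell_k\Bigl(\varphi_k+\frac{\gamma_k\varphi_k}\kappa\Bigr).
\]
With $K=1$, inequality \eqref{eq:slow} gives, at each cut,
\[
  -(\kappa+\gamma)\langle D\rangle\le(bs-\varphi)\frac{\kappa+\gamma}{\kappa+M}\le(bs-\varphi)+\frac{\pos{\gamma-M}bs}\kappa .
\]
If $\gamma>M$, then \eqref{eq:slope} and $\varphi\le bs$ give $(\gamma-M)bs\le\varphi w\le\gamma\varphi$.
Therefore
\[
  \FB(\lambda)-\GFT\le\frac\lambda r\sum_k\ell_k\Bigl(b_ks_k-\varphi_k+\frac{\gamma_k\varphi_k}\kappa\Bigr)\le\Bigl(\frac1\ro-1\Bigr)\GFT .
\]
The last step uses the definition of $\ro$ and the bound $1/\ro-1\ge1$.

For the upper bound, take a one-shot instance whose ratio is close to $\ro$.
Replace $b(p)$ by $(1+\xi p)b(p)$ at the atoms of $B$, and replace $s(p)$ by $(1-\xi p)s(p)$ at the atoms of $S$.
For small $\xi>0$, this defines measures on the same supports.
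Every trader with positive profit now has a unique optimal price, namely the one that trades least among her previously optimal prices.
The ratio rises by at most $O(\xi)$.
So we may assume that these prices are unique, and that $B$ and $S$ together have mass one.

Let $z_1<\dots<z_n$ be the points of the two supports.
Set $u_k=2z_k$, $Q=0$, and $r=\delta=1$, and let $\nu$ consist of the owners $S$ and the non-owners $B$.
Choose a stationary equilibrium for each $\lambda$, using Proposition~\ref{prop:exist}, and let $\lambda\to0$.
Then $m\to\nu$ and $R(k)\to z_k$.
A trader of the one-shot instance who has positive profit eventually targets the same type as she does there.
A trader with zero one-shot profit faces a vanishing mass of partners with positive surplus.
Hence $\int\varphi\dd z$ and $\int bs\dd z$ converge to their one-shot values.

By \eqref{eq:D}, every policy at a rate $O(\lambda)$ stays within $O(\lambda)$ of $m$ at all times.
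For each fixed $K>0$, Proposition~\ref{prop:identity} thus gives
\[
  \GFT=\lambda\Bigl(\int\varphi\dd z+o(1)\Bigr),\qquad
  \FB(\lambda/K)=\frac\lambda K\Bigl(\int bs\dd z+o(1)\Bigr).
\]
Both remaining claims follow.
\end{proof}

\subsection{A market without resale}

Consider the variant in which each trader may trade only once.
Afterwards she keeps her holding until she leaves, and meetings that involve her have no effect.
The measures $B$ and $S$ now count only traders who have not yet traded.
The planner is subject to the same restriction.

\begin{proposition}[Resale is necessary]\label{prop:noresale}
For every $\varepsilon\in(0,1/4]$, there is a market without resale, with four types and $Q=0$, that has stationary equilibria for all large $\lambda$ such that, for every fixed $K\ge1$,
\[
  \limsup_{\lambda\to\infty}\frac{\GFT}{\FB(\lambda/K)}\le2\varepsilon .
\]
In these equilibria, every meeting with positive surplus in reservation values ends in trade.
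\end{proposition}

\begin{proof}
Let $r=\delta=1$, so that holding a unit until departure is worth $u_k/2$.
We name the types by this value.
Put $a=\varepsilon^2$.
Owners of value $0$ and non-owners of value $1$ each enter at rate $a$.
Non-owners of value $\varepsilon$ and owners of value $1-\varepsilon$ each enter at rate $\frac12-a$.

We construct an equilibrium that is symmetric under $z\mapsto1-z$.
The types $0,\varepsilon,1-\varepsilon,1$ have active masses $x,y,y,x$ and reservation values $c<v<1-v<1-c$.
Type $0$ asks $v$, type $\varepsilon$ bids $c$, and the other two types act symmetrically.
All meetings with positive surplus then end in trade, and stationarity requires
\[
  a=x+\lambda x(x+y),\qquad \tfrac12-a=y+\lambda xy .
\]
A positive solution exists: solve the second equation for $y$ and apply the intermediate value theorem to the first.
It has $y\ge\frac12-2a\ge\frac38$, and hence $\lambda x\le\frac83a\le\varepsilon$.
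As $\lambda\to\infty$, we get $x\to0$, $\lambda x^2\to0$, and $\lambda xy\to a$.

An owner's reservation value is her value plus $\lambda g_S/2$, and a non-owner's is her value minus $\lambda g_B/2$.
With $G=\lambda(v-c)$, these conditions read
\[
  4c=G(x+y)+\lambda x(1-v-c),\qquad 4(\varepsilon-v)=Gx .
\]
Eliminating $c$ and $v$ leaves a linear equation for $G$ whose coefficient is $y+o(1)$.
For large $\lambda$ it has a bounded solution, with $c,v\to\varepsilon$ and
\[
  G(x+y)\ge3\varepsilon-o(1)>\lambda x .
\]
Thus the reservation values are ordered as claimed, and $(v-c)(x+y)>(1-2c)x$.
So type $0$ prefers asking $v$ to asking $1-c$.
The only sellers worth bidding for at type $\varepsilon$ are those at $c$, so her bid is also optimal.
This is a stationary equilibrium, and
\[
  \GFT=2\varepsilon\lambda xy+\lambda x^2\longrightarrow2\varepsilon a .
\]

Now let a planner at rate $\lambda/K$ allow trade only between types $0$ and $1$.
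The active mass $x'$ of each of these types satisfies $\dot x'=a-x'-(\lambda/K)x'^2$.
Hence $x'\le\max\{x,\sqrt{aK/\lambda}\}$ at all times, and this bound tends to zero.
Her GFT is $\int_0^\infty e^{-t}(a-x'-\dot x')\dd t$, which tends to $a$.
\end{proof}

The example has gaps in its type distributions, so it is consistent with the convergence theorems for smooth distributions~\cite{SS08,Lau13}.

\section{Conclusion}

In over-the-counter markets with unit holdings, uniform meetings, and resale, random offers keep the cost of private information bounded without any designer.
With monotone shocks, every equilibrium obtains a $1/e$ fraction of first-best GFT.
With memoryless shocks, every stationary equilibrium does at least as well as an omniscient planner who is $50$ times slower.

The best speed factor lies between $1/\ro\ge2$ and $50$, and we do not know its value.
Our proof of the speedup uses both stationarity and memoryless shocks, and we leave open whether either can be dropped.
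It would also be useful to know which guarantees survive when traders hold several units or meet at different rates, since a planner can then route assets in ways that cuts do not capture.

\appendix

\section{Existence of stationary equilibria}\label{app:exist}

\begin{proposition}\label{prop:exist}
With memoryless shocks, a stationary equilibrium exists at every meeting rate.
If $\delta=0$, the total mass of owners can be prescribed.
\end{proposition}

\begin{proof}
We apply Kakutani's theorem to triples $(m,R,\sigma)$.
The population $m$ ranges over the simplex, with the prescribed mass of owners if $\delta=0$.
The vector $R$ ranges over nondecreasing vectors with entries between $u_1/(r+\delta)$ and $u_n/(r+\delta)$.
The strategy $\sigma$ gives each owner type $k$ a distribution over targets $l\ge k$.
Target $l$ means the ask $R(l)$, accepted by the non-owners of type at least $l$.
Non-owners choose targets $l\le k$ in the symmetric way.
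The functions $g_B$ and $g_S$, and the right side $\dot m$ of \eqref{eq:motion}, are continuous in $(m,R,\sigma)$.

Let $N=r+\delta+\eta+\lambda$.
Map $\sigma$ to the set of profit-maximizing strategies, map $m$ to $m+\dot m/N$, and map $R$ to
\[
  R'=R+\frac1N\bigl[u+QR-(r+\delta)R-\lambda(g_B-g_S)(R)\bigr],
\]
where $g_B-g_S$ acts on each coordinate.
The new population lies in the domain, because no state is left at a rate above $N$.
The new gaps are
\[
  \ell_k'=\frac{\lambda(1-\gamma_k)\ell_k+\Delta_k}{N}>0 .
\]
Since $g_S(R(n))=0$ and $(QR)_n\le0$, we have $R'(n)\le u_n/(r+\delta)$.
The lower bound on $R'(1)$ is symmetric.

The correspondence has nonempty convex values and a closed graph, so it has a fixed point.
There $R$ is strictly increasing, so the chosen targets are optimal offers and the acceptance rule is that of Section~\ref{sec:meeting}.
Also $\dot m=0$.
Define $V$ as the time-independent solution of \eqref{eq:hjb}, which exists because $(r+\delta)I-Q$ is invertible.
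The fixed-point equation for $R$ shows that $V(\cdot,1)-V(\cdot,0)=R$.
\end{proof}

\end{document}
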